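# The Cost of Monotonicity for Linear Sieves: with Applications to Deep Isotonic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a coordinatewise nondecreasing $C^s$ function of $d$ variables can be approximated by the nondecreasing members of a linear space of dimension $M$. Without the constraint the optimal uniform error has order $M^{-s/d}$, and in one variable the constraint is known to cost nothing. We show that in high dimensions it costs a power of $M$, whichever space is used. For $s,d\ge7$ the optimal error lies between $M^{-(s-1)/(d-6)}$ and $M^{-(s-1)/d}$, so exactly one derivative is lost as $d\to\infty$. For each $d\ge8$ there is a loss for all large $s$. For $d>280$ the unconstrained order is attainable if and only if $s\le2$. For polynomials of degree $N$ we obtain the exact order $N^{-(s-1)}$ when $d\ge4$ and $s\ge7$. As an application, we show that the penalty term in the approximation bound for penalized deep isotonic regression is sharp for the polynomial construction behind it, and asymptotically sharp in $d$ for all networks with fixed hidden layers.

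## 1 Introduction

A regression function is often known to be both smooth and monotone. A standard way to use both facts is to fit a member of a finite-dimensional linear space, called a linear sieve, while constraining or penalizing its partial derivatives. Polynomials, splines with fixed knots and neural networks with fixed hidden layers are examples. The accuracy of such a method depends on how well the monotone members of the sieve approximate the target. We show that in high dimensions they cannot do so at the unconstrained rate.

### 1.1 Isotonic regression

Let $Y=f_0(X)+\epsilon$, where $X\in Q_d=[-1,1]^d$ and $\epsilon$ is independent centered noise with finite variance. We call a function *monotone* if it is nondecreasing in each coordinate. Shen, Jiao, Lin and Huang (2023) introduced penalized deep isotonic regression (PDIR). With equal tuning parameters and their basic penalty, it minimizes the empirical version of
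$$
\mathcal R^\lambda(g)=\mathbb E|Y-g(X)|^2+\frac\lambda d\sum_{j=1}^d\mathbb E\,\rho(\partial_jg(X)),\qquad\rho(t)=\max\{-t,0\},
$$
over networks with rectified power unit (RePU) activation. For monotone $f_0\in C^s$, they bound the approximation error $\inf_g\mathcal R^\lambda(g)-\mathcal R^\lambda(f_0)$ by a multiple of
$$
N^{-2s}+\lambda N^{-(s-1)},\tag{1}
$$
using a network that computes a polynomial of degree $N$.

With $n$ observations and $N\asymp n^{1/(d+2s)}$, this gives the minimax rate up to logarithms provided that $\lambda\lesssim N^{-(s+1)}$. Their simulations use $\lambda=\log n$, far outside this range. It is therefore natural to ask whether a better polynomial, or a better basis, would remove the second term of (1).

### 1.2 Monotone approximation

In one variable the answer is yes. DeVore (1977) proved that monotone polynomials approximate monotone $C^s$ functions with error $O(N^{-s})$, and such polynomials pay no penalty. In any dimension, one can approximate the gradient and then add a small increasing linear function. This device goes back to Shisha (1965). It loses one derivative, and DeVore's theorem suggests that the loss is avoidable. Our results show that it is not, as summarized in Table 1.

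**Table 1.** Orders of monotone approximation for $C^s$ targets. Order $\gamma$ means uniform error $M^{-\gamma/d}$ from a sieve of dimension $M$.

| | Range | Sieve | Order |
|---|---|---|---|
| DeVore (1977) | $d=1$ | polynomials | $s$ |
| Shisha's device | all $s,d$ | polynomials | at least $s-1$ |
| Multilinear interpolation | $s\le2$ | splines | $s$ |
| This work | $d\ge4$, $s\ge7$ | polynomials | exactly $s-1$ |
| This work | $s,d\ge7$ | arbitrary | at most $(s-1)d/(d-6)$ |
| This work | $d\ge8$, $s$ large | arbitrary | less than $s-1+8/d$ |

### 1.3 Our contributions

1. We reduce arbitrary sieves to polynomials. Up to a constant, the worst-case monotone error of a sieve of dimension $N^{d-k-2}$ in $d$ variables is at least that of degree-$N$ polynomials on $k$-variable targets that are monotone on a larger cube.
2. We construct explicit targets on which monotone polynomials lose a full derivative. Together with the reduction, they determine the optimal order as $d\to\infty$ for $s\ge7$. A second argument treats fixed $d$ and large $s$.
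3. We find the exact order of the penalized approximation error of polynomials for every $\lambda$, and give a corresponding lower bound for all sieves.

Section 2 gives the reduction, Section 3 the lower bounds and Section 4 the application to PDIR. Sections 5 and 6 discuss earlier work and open questions. The proofs are in the Appendix.

## 2 Basic properties of linear sieves

We write $\|\cdot\|$ for the uniform norm on $Q_d$, and $\|f\|_{C^s}=\sum_{|\alpha|\le s}\|D^\alpha f\|$ for a positive integer $s$. The polynomials of total degree at most $N$ form the space $\mathcal P_N$, and $\ell(x)=\sum_jx_j$. The constants $c,C$ and those implied by $\lesssim$ depend only on $s$ and the dimensions, unless stated otherwise.

### 2.1 Monotone widths

**Definition 1.** Let $\mathcal M^s_d$ be the set of monotone $f$ on $Q_d$ with $\|f\|_{C^s}\le1$. For a linear space $V$ of bounded Borel functions on $Q_d$, put
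$$
E(f,V)=\inf\{\|f-g\|:g\in V\text{ monotone}\},\qquad e_s(V)=\sup_{f\in\mathcal M^s_d}E(f,V).
$$
The *monotone width* and the *effective smoothness* are
$$
w_M(s,d)=\inf_{\dim V\le M}e_s(V),\qquad\gamma(s,d)=\limsup_{M\to\infty}\frac{d\log(1/w_M(s,d))}{\log M}.
$$

The approximant may depend on $f$ nonlinearly and need not be smooth.

**Lemma 2 (Elementary bounds).** *We have $e_s(\mathcal P_N)\lesssim N^{-(s-1)}$ and*
$$
M^{-s/d}\lesssim w_M(s,d)\lesssim M^{-(s-1)/d}.
$$
*If $s\le2$, then $w_M(s,d)\asymp M^{-s/d}$.*

Thus $s-1\le\gamma(s,d)\le s$.

### 2.2 Averages along random shears

Lower bounds for polynomials rest on Bernstein's inequality, which a general sieve does not satisfy. We recover a substitute by averaging along a random plane.

Let $d=k+m$, and write points as $(x,\xi)\in\mathbb R^k\times\mathbb R^m$. Let $A$ and $\tau$ be independent and uniform on $[0,1/(8m)]^{k\times m}$ and $[0,1/8]^d$. Define
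$$
\Psi(x,\xi)=(x+A\xi,\ \xi)+\tau.
$$
This map preserves the first $k$ coordinate directions. It satisfies $\Psi(\frac12Q_d)\subset\frac34Q_d$ and $\Psi^{-1}(Q_d)\subset\frac32Q_d$.

Fix an even probability density $\varphi\in C_c^\infty(-1,1)$ with $\varphi(0)>0$. Let $\varphi_r$ be the product of the densities $r^{-1}\varphi(\cdot/r)$ in the variables concerned. Let $S_rv$ be the convolution of $v\circ\Psi$ with $\varphi_r$ in $\xi$. For a function $\mu$ of polynomial growth on $\mathbb R^k$, let $\mu(D)$ be the corresponding Fourier multiplier in $x$.

**Lemma 3 (Smoothing by a random shear).** *Let $W\subset C_c^\infty(\mathbb R^d)$ be a finite-dimensional space. For every $r>0$ and every point $(x,\xi)$,*
$$
\mathbb E\sup_{v\in W,\ \|v\|_{L^2}\le1}|\mu(D)S_rv(x,\xi)|^2\lesssim\dim W\cdot\sup_\omega\frac{|\mu(\omega)|^2}{(1+r|\omega|)^m}.
$$

The supremum is inside the expectation, so $v$ may be chosen after the shear. Averaging also preserves monotonicity in $x$. These two facts give the reduction.

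**Theorem 4 (Reduction to polynomials).** *Let $d\ge k+3$ and $M\le N^{d-k-2}$. If $F$ is monotone on $3Q_k$ and $\|F\|_{C^s(3Q_k)}\le1$, then*
$$
w_M(s,d)\gtrsim E(F|_{Q_k},\mathcal P_N).
$$

## 3 Approximation power of monotone sieves

We begin with targets that are hard for polynomials.

**Theorem 5 (Lower bounds for polynomials).** *Let $N$ be sufficiently large.*

*(i) For $s\ge7$ there is a monotone $F$ in the unit ball of $C^s(3Q_4)$ with $E(F|_{Q_4},\mathcal P_N)\gtrsim N^{-(s-1)}$. Consequently $e_s(\mathcal P_N)\asymp N^{-(s-1)}$ in every dimension $d\ge4$.*

*(ii) For $3\le s\le6$ there is a monotone $F$ in the unit ball of $C^s(3Q_{19})$ with $E(F|_{Q_{19}},\mathcal P_N)\gtrsim N^{-0.925s}$.*

The target in (i) is a quintic polynomial plus one arctangent. Two of its partial derivatives vanish on nearby lines. A monotone polynomial cannot resolve the gap between these lines, and the resulting error in the derivatives accumulates along them.

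Taking $N\asymp M^{1/(d-k-2)}$ in Theorem 4, with $k=4$ or $k=19$, gives our first main result.

**Theorem 6 (Lower bounds for all sieves).**

*(i) If $s\ge7$ and $d\ge7$, then $w_M(s,d)\gtrsim M^{-(s-1)/(d-6)}$.*

*(ii) If $3\le s\le6$ and $d\ge22$, then $w_M(s,d)\gtrsim M^{-0.925s/(d-21)}$.*

### 3.1 Fixed dimension and high smoothness

Theorem 6(i) improves on Lemma 2 only when $d>6s$. To remove this restriction, we place many independently chosen obstructions throughout the cube.

**Theorem 7 (Lower bound in fixed dimension).** *Let $d\ge4$, $c_d=7+4/(d-2)$ and $s>4+c_d$. Put*
$$
\beta=\frac{c_d}{s-4},\qquad\delta=\frac12\min\{1+\beta,\ (d+1)\beta\}.
$$
*Then $w_M(s,d)\gtrsim M^{-(s-1+\delta)/(d-\beta)}$.*

**Corollary 8 (Effective smoothness).**

*(i) For every $s\ge7$, $\lim_{d\to\infty}\gamma(s,d)=s-1$.*

*(ii) For every $d\ge8$, $\gamma(s,d)<s-1+8/d$ for all sufficiently large $s$.*

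*(iii) If $d\ge79$, then $\gamma(s,d)<s$ for all $s\ge7$. If $d>280$, then $\gamma(s,d)=s$ if and only if $s\le2$.*

## 4 Deep isotonic regression

For a sieve $V\subset C^1(Q_d)$, define the worst-case penalized approximation error
$$
\mathcal A_\lambda(V)=\sup_{f_0\in\mathcal M^s_d}\ \sup_{P_X}\ \inf_{g\in V}\{\mathcal R^\lambda(g)-\mathcal R^\lambda(f_0)\}.
$$
Here $P_X$ ranges over all design distributions on $Q_d$. The upper bound (1) holds in the same generality.

**Theorem 9 (Penalized approximation error).** *The following hold uniformly in $\lambda\ge0$.*

*(i) If $d\ge4$ and $s\ge7$, then for large $N$,*
$$
\mathcal A_\lambda(\mathcal P_N)\asymp N^{-2s}+\min\{\lambda N^{-(s-1)},\ N^{-2(s-1)}\}.
$$

*(ii) If $\gamma>\gamma(s,d)$ and $\dim V\le N^d$, then*
$$
\mathcal A_\lambda(V)\ge c(s,d,\gamma)\min\{\lambda N^{-\gamma},\ N^{-2\gamma}\}.
$$

By (i), the bound (1) is exact for polynomials throughout $\lambda\le N^{-(s-1)}$. The choice $\lambda\asymp N^{-(s+1)}$ of Shen et al. (2023) is the largest for which their construction has error $O(N^{-2s})$.

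By (ii), if $\gamma(s,d)<\gamma<s$, any sieve of dimension $N^d$ with that error needs $\lambda=O(N^{-(2s-\gamma)})$. For $s\ge7$ the exponent approaches $s+1$ as $d\to\infty$.

Now take $\lambda\ge1$ and any estimator with values in a fixed sieve of dimension at most $n^{d/(d+2s)}$. Its worst-case penalized excess risk is at least of order $n^{-2\gamma/(d+2s)}$. When $\gamma<s$, this is polynomially slower than the rate of Stone (1982). If the estimator is monotone, the bound applies to its mean squared error.

**Remark 10.** Part (ii) covers networks of any depth and any $C^1$ activation whose hidden layers do not depend on the target or the data. It does not cover minimization over all the weights of a RePU network. It shows that, whenever $\gamma(s,d)<s$, a construction that removes the second term of (1) with $O(N^d)$ units in the last hidden layer must adapt its hidden layers.

## 5 Related works

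### 5.1 Shape-preserving approximation

Kopotun, Leviatan, Prymak and Shevchuk (2011) survey the univariate theory. In several variables, second-order estimates are due to Gal and Gal (2004) for several notions of monotonicity and convexity, and to Bondarenko, Prymak and Shevchuk (2026) for convexity on the ball.

The closest earlier work is that of Konovalov and Leviatan (2003), whose shape-preserving widths are the model for Definition 1. They proved that in one variable every sieve loses order if it must preserve the sign of the $q$th derivative with $q\ge4$. DeVore, Petrova, Siegel and Wojtaszczyk (2026) develop a general theory of constrained widths. We know of no earlier lower bound for $w_M(s,d)$ beyond the unconstrained one.

### 5.2 Sources of the techniques

Lemma 3 combines two classical ideas. One is the $L^2$ smoothing property of averages over planes (Strichartz, 1981). The other is summation over an orthonormal basis, which is standard in lower bounds for widths (Pinkus, 1985). Our targets exploit the sensitivity of a perfect square to small perturbations, the effect behind weak error bounds for linear matrix inequalities (Sturm, 2000). The last step in the proof of Theorem 7 uses a theorem of Malykhin and Ryutin (2017).

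## 6 Conclusions

For $s\ge7$, adding a small linear function to an unconstrained polynomial approximant gives the best order available to any linear sieve in the limit $d\to\infty$. This accounts for the penalty term in the analysis of PDIR.

We have not optimized the numerical thresholds. We also leave open the exact value of $\gamma(s,d)$ for $s\ge3$ and finite $d\ge2$, its limit in $d$ for $3\le s\le6$, and whether every sieve loses order when $2\le d\le7$.

## Appendix A. Proofs

In the proofs of Theorems 4 and 7 we may assume $V\subset C^\infty(Q_d)$. Indeed, replace each $g\in V$ by $x\mapsto\int g((1-\eta)x+\eta u)\varphi_1(u)\,du$. This linear map preserves monotonicity and increases $e_s(V)$ by at most $C\eta$, where $\eta>0$ is arbitrary.

We also fix a smooth cutoff $\chi_0$ that equals $1$ on $\frac34Q_d$ and is supported in the interior of $Q_d$.

### Proof of Lemma 2

For $f\in\mathcal M^s_d$, take $q\in\mathcal P_N$ from Lemma 11(a). Then $q+CN^{-(s-1)}\ell$ is monotone, which gives both upper bounds. For $s\le2$, multilinear interpolation on a grid of mesh $1/N$ preserves monotonicity and has error $O(N^{-s})$.

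For the lower bound, apply Lemma 11(c) to $V+\operatorname{span}\ell$, and note that $c(\ell+f)\in\mathcal M^s_d$ whenever $\|f\|_{C^s}\le1$. This lower bound holds even for unconstrained approximants. ∎

### Proof of Lemma 3

We have $\mu(D)S_rv=(T_Av)\circ\Psi$, where $T_A$ is the Fourier multiplier on $\mathbb R^k\times\mathbb R^m$ with symbol
$$
\mu(\omega)\prod_{i=1}^m\widehat\varphi\big(r(\nu+A^\top\omega)_i\big).
$$
For $\omega\ne0$, the coordinates of $A^\top\omega$ are independent and have densities at most $C/|\omega|$. Since $|\widehat\varphi|\le1$ and $\widehat\varphi\in L^2$, the expected square of the product is at most $C(1+r|\omega|)^{-m}$, uniformly in $\nu$.

Given $A$, the point $\Psi(x,\xi)$ has density at most $8^d$. Plancherel's theorem therefore gives, for each fixed $v$,
$$
\mathbb E|\mu(D)S_rv(x,\xi)|^2\le8^d\,\mathbb E\|T_Av\|_{L^2}^2\lesssim\|v\|_{L^2}^2\sup_\omega\frac{|\mu(\omega)|^2}{(1+r|\omega|)^m}.
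$$
By Cauchy–Schwarz, the supremum over $v$ in the lemma is at most $\sum_i|\mu(D)S_rv_i(x,\xi)|^2$, where $(v_i)$ is an orthonormal basis of $W$. ∎

### Proof of Theorem 4

Let $m=d-k\ge3$, $\dim V\le M$ and $\varepsilon=e_s(V)$. By Lemma 2, $\varepsilon\gtrsim M^{-s/d}$. Define $f_\Psi$ on $Q_d$ by
$$
f_\Psi(\Psi(x,\xi))=F(2x)+\xi_1+\dots+\xi_m.
$$
Its first $k$ partial derivatives are $2\partial_jF\ge0$, and the others are $1-2\sum_jA_{ji}\partial_jF\ge0$. Also $\|f_\Psi\|_{C^s}\lesssim1$.

Put $N_0=\lceil M^{1/d}\rceil\le N$. Choose a monotone $g_\Psi\in V$ and a polynomial $q_\Psi\in\mathcal P_{N_0}$, both within $C\varepsilon$ of $f_\Psi$. Since $f_\Psi$ depends continuously on $(A,\tau)$, these choices can be made measurable with finitely many values. The function $v_\Psi=\chi_0(g_\Psi-q_\Psi)$ has $L^2$ norm $O(\varepsilon)$. It lies in the fixed space $W=\chi_0(V+\mathcal P_{N_0})$, which has dimension $O(M)$.

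For $x\in\frac12Q_k$, let
$$
G(x)=\mathbb E\int g_\Psi(\Psi(x,\xi))\,\varphi_{1/2}(\xi)\,d\xi.
$$
Then $G$ is monotone, and $|G(x)-F(2x)|\lesssim\varepsilon$ because $\varphi$ is even. Moreover $G=\Pi+U$, where $\Pi\in\mathcal P_{N_0}$ and $U(x)=\mathbb E\,S_{1/2}v_\Psi(x,0)$.

Apply Lemma 3 with $\mu(\omega)=(i\omega)^\alpha$ for $|\alpha|\le m/2$. If $m$ is odd, apply it also with
$$
\mu(\omega)=(i\omega)^\alpha(e^{i\omega\cdot u}-1)|u|^{-1/2},\qquad|\alpha|=(m-1)/2,\quad u\ne0.
$$
All these symbols are $O((1+|\omega|)^{m/2})$. Hence $U$ has Hölder norm $\|U\|_{C^{m/2}}\lesssim\varepsilon\sqrt M$.

By Lemma 11(a), some $q\in\mathcal P_N$ satisfies
$$
\|U-q\|_{C^1(\frac12Q_k)}\lesssim\varepsilon\sqrt M\,N^{1-m/2}\le\varepsilon.
$$
Thus $\Pi+q+C\varepsilon\ell$ is a polynomial in $\mathcal P_N$ that is monotone on $\frac12Q_k$ and within $O(\varepsilon)$ of $F(2x)$ there. Rescaling $x$ gives $E(F|_{Q_k},\mathcal P_N)\lesssim\varepsilon$. ∎

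### Proof of Theorem 5(i)

*The target.* Use variables $(y,z)\in\mathbb R^2\times\mathbb R^2$. Let $h=c_1/N$, where $c_1\le1/4$ is a small constant fixed below. Put $a_1(x)=h^2+x^2$, $a_2(x)=h^2+(x-2h)^2$ and
$$
\begin{aligned}
H_1(x,z)&=\frac{(a_1z_1-h^4)^2}{a_1}+(50-a_2)z_2^2,\\
H_2(x,z)&=\frac{(a_2z_2-h^4)^2}{a_2}+(50-a_1)z_1^2+\frac32h^6-\frac{h^8}{a_1}-\frac{h^8}{a_2}.
\end{aligned}
$$
For $|x|\le6$ we have $h^2\le a_j\le50$ and $\max\{a_1,a_2\}\ge2h^2$. Hence $H_1,H_2\ge0$. Their sum
$$
P(z)=50|z|^2-2h^4(z_1+z_2)+\tfrac32h^6
$$
does not depend on $x$. Define
$$
F(y,z)=h^{s-7}\Big\{\int_0^{y_1-y_2}H_1(x,z)\,dx+y_2P(z)\Big\}+C(z_1+z_2).
$$
Then $\partial_{y_j}F=h^{s-7}H_j(y_1-y_2,z)\ge0$ on $3Q_4$. The function $F$ is a quintic with bounded coefficients plus $h^s\arctan((y_1-y_2)/h)$. So $\|F\|_{C^s(3Q_4)}\lesssim1$, and $F$ is monotone if $C$ is large. Dividing $F$ by a constant at the end puts it in the unit ball.

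*The lower bound.* Let $p\in\mathcal P_N$ be monotone on $Q_4$, and put $\varepsilon=\|p-F\|+N^{-s}$.

When $y_1=y_2$, moving $z$ from $(h^2,0)$ to $0$ increases $\partial_{y_1}F$ by $h^{s-1}$. When $y_1=y_2+2h$, moving $z$ from $(0,h^2)$ to $0$ increases $\partial_{y_2}F$ by $h^{s-1}$. By Lemma 11(b), either move changes $\partial_{y_j}(p-F)$ by $O(h^2N^2\varepsilon)=O(\varepsilon)$. Since $\partial_{y_j}p\ge0$, we obtain for $|t|\le1/4$
$$
\partial_{y_1}p(t,t,0)\ge h^{s-1}-C\varepsilon,\qquad\partial_{y_2}p(t+2h,t,0)\ge h^{s-1}-C\varepsilon.\tag{2}
$$

Consider the polynomials $q_j(x)=2\int_{-1/4}^{1/4}\partial_{y_j}p(t+x,t,0)\,dt$ for $|x|\le1/2$. They are nonnegative, and
$$
q_1(x)+q_2(x)=2\{p(x+\tfrac14,\tfrac14,0)-p(x-\tfrac14,-\tfrac14,0)\}\le\tfrac32h^{s-1}+4\varepsilon=:B.
$$
Bernstein's inequality gives $|q_1(2h)-q_1(0)|\le CNhB\le B/6$ once $c_1$ is small. With (2), this yields
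$$
2h^{s-1}-2C\varepsilon\le q_1(0)+q_2(2h)\le\tfrac76B=\tfrac74h^{s-1}+\tfrac{14}3\varepsilon.
$$
Hence $\varepsilon\gtrsim N^{-(s-1)}$, and the term $N^{-s}$ in $\varepsilon$ is negligible.

For $d>4$, extend $F$ as a constant in the extra variables and restrict any approximant to a slice. The matching upper bound is in Lemma 2. ∎

### Proof of Theorem 5(ii)

*The target.* Use variables $(y,z,x)\in\mathbb R^{17}\times\mathbb R\times\mathbb R$. Set
$$
\theta=\min\Big\{\frac{s-2}3,\frac{s-1}{s+1}\Big\},\quad h=N^{-1/(1-\theta/16)},\quad t=h^\theta,\quad a=th,\quad\sigma=h^{s-2}t^{-3}.
$$
Then $(Nh)^{16}=t$. Write $\vartheta=\sum_iy_i/t$, $b(x)=2+\cos(\pi x/h)$ and $b_i=b(ih)$ for $1\le i\le17$. Define
$$
\Phi=z^2\sum_i\frac{y_i}{b_i}-2atz\sin\vartheta+\frac{a^2t}4b(x)\sin2\vartheta+a^2\sum_iy_i\Big\{\frac{b_i}2+3\Big(\frac xh-i\Big)^2\Big\}.
$$
Differentiating gives
$$
\partial_{y_i}\Phi=\frac{(z-ab_i\cos\vartheta)^2}{b_i}+\frac{a^2}2(b(x)-b_i)\cos2\vartheta+3a^2\Big(\frac xh-i\Big)^2.
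$$
This is nonnegative because $|b(x)-b_i|\le\frac{\pi^2}2(x/h-i)^2$. It vanishes when $x=ih$ and $z=ab_i\cos\vartheta$.

Up to constants, the $C^s(3Q_{19})$ norms of the four terms of $\sigma\Phi$ are at most $\sigma$, $h^{s-1}t^{-s-1}$, $1$ and $\sigma t^2$. By the choice of $\theta$, each of these is at most $1$. So $F=\sigma\Phi+C(z+x)$ has bounded norm, and is monotone if $C$ is large.

*The lower bound.* Let $p\in\mathcal P_N$ be monotone, $u=p-F$ and $\varepsilon=\|u\|+N^{-s}$. Lemma 11(b) gives $|\partial_zu|\lesssim\varepsilon/h$ on $\frac34Q_{19}$. For $y\in\frac12Q_{17}$, put
$$
u_i(y)=u(y,\ ab_i\cos\vartheta,\ ih).
$$
At these points $\partial_{y_i}u=\partial_{y_i}p\ge0$. Since $a/t=h$, the chain rule gives $\partial_{y_i}u_i\ge-C\varepsilon$. As $|u_i|\le\varepsilon$, the variation of $u_i$ on each line in direction $y_i$ is $O(\varepsilon)$. Integration by parts then gives $|\int u_i\sin2\vartheta\,dy|\lesssim t\varepsilon$.

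Also $|u_i(y)-u(y,0,ih)|\lesssim a\varepsilon/h=t\varepsilon$. Hence the function
$$
J(x)=\int_{\frac12Q_{17}}u(y,0,x)\sin2\vartheta\,dy
$$
satisfies $|J(ih)|\lesssim t\varepsilon$ for $1\le i\le17$.

On the other hand, $J(x)=q(x)-c_*h^s\cos(\pi x/h)$, where $q\in\mathcal P_N$ and $c_*=\frac14\int\sin^22\vartheta\,dy\to\frac18$. Since $|J|\le\varepsilon$ and $h^s\le\varepsilon$, we have $\|q\|\lesssim\varepsilon$. Take the sixteenth difference of $J$ over $h,2h,\dots,17h$, and apply Bernstein's inequality to $q$. This gives
$$
h^s\lesssim t\varepsilon+(Nh)^{16}\varepsilon=2t\varepsilon.
$$
Thus $\varepsilon\gtrsim N^{-(s-\theta)/(1-\theta/16)}$. For $s=3,4,5,6$ the exponents are $128/47$, $272/77$, $104/23$ and $592/107$. Each is less than $0.925s$, so the term $N^{-s}$ is again negligible. ∎

### Proof of Theorem 7

We take $k=2$, $x=(y,z)$ and $m=d-2$. For a large integer $T$, set
$$
h=T^{-1/\beta},\quad t=Th=h^{1-\beta},\quad r=h^{3/2},\quad K=\frac{h^{-d/m}}r,\quad a=\frac rK=h^{4+2/m},\quad\sigma=t^{s-4}.
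$$
The definition of $\beta$ gives $\sigma a^2h^3=h^s$.

Let $(y_j,z_b,\xi_b)$ range over the grid $40dt\,\mathbb Z^d\cap\frac14Q_d$. There are $L\asymp1/t$ indices $j$ and $B\asymp t^{-d}$ pairs $(b,j)$. Put $I_j=[y_j-20dt,\,y_j+20dt]$ and $I=\bigcup_jI_j$.

Let $\Gamma=\{0,\dots,T-1\}^{d-1}$ and $J=|\Gamma|$. We write elements of $\Gamma$ as $\nu=(\nu_0,\nu')$, where $\nu'$ has $m$ coordinates. Define
$$
\omega_\nu=1+\nu_0/T,\qquad\xi_{b\nu}=\xi_b+h\nu'/\omega_\nu.
$$
Since $JB\asymp h^{-(d-\beta)}$, we can choose $T$ so that $2M\le JB\lesssim M$. Fix $V$ with $\dim V\le M$, and put $\varepsilon=e_s(V)+h^s$. Below, $\operatorname{avg}$ denotes an arithmetic mean.

**Step 1: choosing the shear.** Let $W=\chi_0(V+\mathcal P_{\lceil1/h\rceil})$, so that $\dim W\lesssim h^{-d}$. Let $Rv$ be the convolution of $v\circ\Psi$ with $\varphi_r$ in $(y,\xi)$. Define
$$
D_{b\nu}(U)=\int_I\int_0^a|\partial_y\partial_zU(y,z_b+z,\xi_{b\nu})|\,dz\,dy.
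$$
We claim that some realization of $\Psi$ satisfies
$$
\operatorname{avg}_{b,\nu}D_{b\nu}(Rv)^2\lesssim\|v\|^2\qquad\text{for all }v\in W.\tag{3}
$$

Take $\psi\in C_c^\infty(\mathbb R)$ equal to $1$ on $[-1,1]$. Split $\partial_y\partial_zRv$ using the multipliers $\psi(\omega_z/K)$ and $1-\psi(\omega_z/K)$.

The first part is the convolution of $v\circ\Psi$ with a kernel of $L^1$ norm $O(K/r)=O(1/a)$. It contributes $O(\|v\|)$ to each $D_{b\nu}$.

The second part is $\mu(D)S_rv$, where $\mu(\omega)=-\omega_y\omega_z\widehat\varphi(r\omega_y)(1-\psi(\omega_z/K))$. Since $m\ge2$,
$$
\sup_\omega\frac{|\mu(\omega)|^2}{(1+r|\omega|)^m}\lesssim r^{-2}K^2(rK)^{-m}=a^{-2}h^d.
$$
By Lemma 3, at each point the supremum of its square over $\{v\in W:\|v\|\le1\}$ has expectation $O(a^{-2})$. The domain of integration in $D_{b\nu}$ has area at most $a$. Cauchy–Schwarz and Fubini's theorem therefore give
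$$
\mathbb E\sup_{v\in W,\ \|v\|\le1}\operatorname{avg}_{b,\nu}D_{b\nu}(Rv)^2\lesssim1.
$$
This proves the claim. Fix such a $\Psi$.

**Step 2: the targets.** Define
$$
H(y,z)=\sigma\int_{-\infty}^y\varphi(u/t)\,\frac{\{(h^2+u^2)z-ah^2\}^2}{h^2+u^2}\,du.
$$
Then $\partial_yH\ge0$, with equality at $z=ah^2/(h^2+y^2)\in[0,a]$.

Expand the square and let $|z|\le3t$. The terms containing $z$ have derivatives of order $i\le s$ bounded by $C\sigma t^{5-i}=Ct^{s+1-i}$. The remaining term is
$$
h^s\int_{-\infty}^{y/h}\frac{\varphi(u/T)}{1+u^2}\,du,
$$
whose derivatives of order $i$ are $O(h^{s-i})$. So all derivatives of $H$ of order $i\le s$ are $O(t^{s-i})$. For $|y|\ge t$ they are $O(t^{s+1-i})$, because the remaining term is then a constant of size $O(h^s)=O(\sigma t^5)$.

Fix a nonnegative $\chi\in C_c^\infty((-3,3)^{d-1})$ equal to $1$ on $[-2,2]^{d-1}$. For arbitrary labels $\iota_{bj}\in\{0,1\}$ and $\eta_{bj}=(\eta_{bj,0},\eta_{bj}')\in\Gamma$, put
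$$
F=\sum_{b,j}\iota_{bj}\,\chi\Big(\frac{z-z_b}t,\frac{\xi-\xi_b}t\Big)\,H\Big(y-y_j-2\pi h\,\eta_{bj,0}-\frac{2\pi}T\eta_{bj}'\cdot(\xi-\xi_b),\ z-z_b\Big).
$$
At any point at most one $b$ contributes. On the support of its cutoff, the first argument of $H$ can lie in $[-t,t]$ only if $y$ is in the interior of $I_j$. Thus at most one summand contributes $O(1)$ to a derivative of order at most $s$, and each of the other $O(1/t)$ summands contributes $O(t)$.

Hence $\|F\|_{C^s(\mathbb R^d)}\lesssim1$ and $\partial_yF\ge0$. For large $C$, the function
$$
f=F\circ\Psi^{-1}+C(z+\xi_1+\dots+\xi_m)
$$
is monotone on $Q_d$. It has $\|f\|_{C^s}\lesssim1$ and $\partial_y(f\circ\Psi)=\partial_yF$.

**Step 3: the approximant must reproduce $\partial_yF$.** Choose a monotone $g\in V$ with $\|g-f\|\lesssim\varepsilon$, and let $U=R(g-f)$. For large $T$, all values of $g-f$ used below are taken in $\frac34Q_d$.

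Let $q\in\mathcal P_{\lceil1/h\rceil}$ approximate $f$ as in Lemma 11(a). Apply (3) to $\chi_0(g-q)$, and note that $D_{b\nu}(R(q-f))\lesssim ah^{s-2}\le h^s$. This gives
$$
\operatorname{avg}_{b,\nu}D_{b\nu}(U)^2\lesssim\varepsilon^2.\tag{4}
$$

For $|z-z_b|\le a$ and $|\xi-\xi_b|_\infty\le2t$, the second derivatives of $\partial_yF$ in $(y,\xi)$ are $O(\sigma a^2)=O(h^{s-3})$. Since $\varphi$ is even,
$$
|\partial_yRf-\partial_yF|\lesssim r^2h^{s-3}=h^s\quad\text{at }(y,z_b+z,\xi_{b\nu}),\quad y\in I,\ 0\le z\le a.\tag{5}
$$

For each $y\in I$, some $z\in[0,a]$ makes $\partial_yF(y,z_b+z,\xi_{b\nu})$ vanish. At that point $\partial_yU\ge-Ch^s$, by (5) and $\partial_yRg\ge0$. Moving back to $z_b$ shows that the negative part of $\partial_yU(\cdot,z_b,\xi_{b\nu})$ has integral at most $Ch^s+D_{b\nu}(U)$ over $I$. Its signed integral is $O(\varepsilon)$, because $|U|\lesssim\varepsilon$. Using (5) again, we obtain
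$$
\int_I|\partial_y(Rg-F)(y,z_b,\xi_{b\nu})|\,dy\lesssim\varepsilon+D_{b\nu}(U).\tag{6}
$$

**Step 4: counting dimensions.** Let $\kappa(\omega)=\int\varphi(u/T)e^{i\omega u}(1+u^2)^{-1}du$. As $T\to\infty$, it tends to $\pi\varphi(0)e^{-\omega}$ uniformly on $[1,2]$, so it is bounded away from zero there. Define
$$
\Lambda_{bj\nu}(G)=\frac1{h^s\kappa(\omega_\nu)}\int_{I_j}e^{i\omega_\nu(y-y_j)/h}\,\partial_yG(y,z_b,\xi_{b\nu})\,dy.
$$
These functionals do not depend on the labels. A change of variable gives
$$
\Lambda_{bj\nu}(F)=\iota_{bj}\,e^{2\pi i\,\eta_{bj}\cdot\nu/T}.\tag{7}
$$

Put $\Delta_{bj\nu}=\Lambda_{bj\nu}(Rg-F)$. By (4) and (6),
$$
\operatorname{avg}_{b,\nu}\Big(\sum_j|\Delta_{bj\nu}|\Big)^2\lesssim\varepsilon^2h^{-2s}.
$$
For each $b$ we have
$$
\sum_j\big(\operatorname{avg}_\nu|\Delta_{bj\nu}|^2\big)^{1/2}\le\min\{L,J\}^{1/2}\Big\{\operatorname{avg}_\nu\Big(\sum_j|\Delta_{bj\nu}|\Big)^2\Big\}^{1/2}.
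$$
The bound with $L$ is Cauchy–Schwarz in $j$. The bound with $J$ follows from $(\operatorname{avg}_\nu|\Delta|^2)^{1/2}\le J^{1/2}\operatorname{avg}_\nu|\Delta|$. Therefore
$$
\operatorname{avg}_{b,j}\big(\operatorname{avg}_\nu|\Delta_{bj\nu}|^2\big)^{1/2}\le\zeta:=\frac{C\varepsilon\min\{L,J\}^{1/2}}{Lh^s}.\tag{8}
$$

In each block $(b,j)$, apply the transform
$$
(u_\nu)_{\nu\in\Gamma}\mapsto\big(\operatorname{Re}\operatorname{avg}_\nu u_\nu e^{-2\pi i\,\eta\cdot\nu/T}\big)_{\eta\in\Gamma}.
$$
The image has Euclidean norm at most $(\operatorname{avg}_\nu|u_\nu|^2)^{1/2}$. The vector (7) is sent to $\iota_{bj}$ times the coordinate vector indexed by $\eta_{bj}$.

Composing with $g\mapsto(\Lambda_{bj\nu}(Rg))$ maps $V$ linearly onto a subspace $\mathcal L\subset(\mathbb R^J)^B$ of dimension at most $JB/2$. By (8), every vector whose blocks are zero or coordinate vectors is within mean block distance $\zeta$ of $\mathcal L$. A vector whose blocks are signed coordinate vectors is the difference of two such vectors. Lemma 12 thus gives $2\zeta\ge c_0$, that is,
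$$
\varepsilon\gtrsim h^sL\min\{L,J\}^{-1/2}\asymp h^{s-1+\delta}.
$$
Here we used $L\asymp h^{-(1-\beta)}$ and $J=h^{-(d-1)\beta}$. Since $\delta<1$, the term $h^s$ in $\varepsilon$ is negligible. Finally, $h\asymp M^{-1/(d-\beta)}$. ∎

### Proof of Corollary 8

Part (i) follows from Lemma 2 and Theorem 6(i).

Theorem 7 gives $\gamma(s,d)\le d(s-1+\delta)/(d-\beta)$. For fixed $d$, this equals $s-1+c_d/d+o(1)$ as $s\to\infty$. Since $c_d<8$ for $d\ge8$, part (ii) follows.

For (iii), let $d\ge79$. If $7\le s\le13$, then $d>6s$ and Theorem 6(i) applies. If $s\ge14$, the bound from Theorem 7 is less than $s$ whenever $d(1-\delta)>\beta s$. As $\delta\le(1+\beta)/2$, it suffices that $d(s-4-c_d)>2c_ds$, which holds because $c_d<7.1$.

For $3\le s\le6$ and $d>280$, use Theorem 6(ii) and $0.925d<d-21$. Lemma 2 covers $s\le2$. ∎

### Proof of Theorem 9

For monotone $f_0$, the excess $\mathcal R^\lambda(g)-\mathcal R^\lambda(f_0)$ is the $P_X$-integral of the continuous function
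$$
\phi_g=(g-f_0)^2+\frac\lambda d\sum_j\rho(\partial_jg).
$$
This integral is convex and continuous in $g\in V$. It is affine and continuous in $P_X$, which ranges over a weakly compact convex set. The minimax theorem of Sion (1958) gives
$$
\sup_{P_X}\inf_{g\in V}\int\phi_g\,dP_X=\inf_{g\in V}\|\phi_g\|.\tag{9}
$$

Let $V'=V+\operatorname{span}\ell$ and $e=e_s(V')$. Choose $f_0\in\mathcal M^s_d$ with $E(f_0,V')\ge e/2$. For $g\in V$, put $\eta=\max_j\|\rho(\partial_jg)\|$. Then $g+\eta\ell$ is monotone, so $\|g-f_0\|+d\eta\ge e/2$. Hence $\|\phi_g\|\gtrsim\min\{e^2,\lambda e\}$.

Since $e\ge w_{N^d+1}(s,d)$ when $\dim V\le N^d$, part (ii) follows. For $V=\mathcal P_N$, Theorem 5(i) gives the minimum in (i). The term $N^{-2s}$ follows from (9) and the unconstrained lower bound in the proof of Lemma 2.

For the upper bound in (i), use the better of the polynomial from Lemma 11(a) and the monotone polynomial from Lemma 2. ∎

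## Appendix B. Supporting lemmas

**Lemma 11 (Classical estimates).**

*(a) (Bagby, Bos and Levenberg, 2002, applied after extending $f$ beyond the cube.) Let $f$ belong to the Hölder space $C^{s'}$ on a fixed cube, where $s'\ge1$. For every $N\ge1$ there is $q\in\mathcal P_N$ such that $|D^\alpha(f-q)|\lesssim N^{|\alpha|-s'}\|f\|_{C^{s'}}$ on the cube for all $|\alpha|\le\min\{s',N\}$.*

*(b) (Bernstein's inequality.) For $p\in\mathcal P_N$, we have $|D^\alpha p|\le C_\alpha N^{|\alpha|}\|p\|$ on $\frac34Q_d$. Together with (a), this implies that if $s,N\ge2$ and $\|F\|_{C^s}\lesssim1$, then*
$$
|D^\alpha(p-F)|\lesssim N^{|\alpha|}\big(\|p-F\|+N^{-s}\big)\quad\text{on }\tfrac34Q_d,\quad|\alpha|\le2.
$$

*(c) (Kolmogorov widths; see Pinkus, 1985.) For every space of dimension at most $M$, some $f$ with $\|f\|_{C^s}\le1$ is at uniform distance at least $cM^{-s/d}$ from it.*

**Lemma 12 (Malykhin and Ryutin, 2017).** *There is an absolute constant $c_0>0$ such that the following holds for all large $J$ and $B$. For every subspace $\mathcal L\subset(\mathbb R^J)^B$ of dimension at most $JB/2$, there is a vector $u=(u_1,\dots,u_B)$ with $\|u_i\|_1\le1$ for all $i$ and*
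$$
\inf_{v\in\mathcal L}\frac1B\sum_{i=1}^B\|u_i-v_i\|_2\ge c_0.
$$

The left side is convex in $u$, so each $u_i$ may be taken to be a signed coordinate vector.
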